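# Linear Speedup for Near-Quadratic Problems: The Optimal Number of Rounds Independent of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex quadratic, $M$ clients running SGD obtain a linear speedup from a single communication, however long they run and however ill-conditioned the problem is. Existing guarantees for near-quadratic objectives lose this property: their round counts grow with the horizon or the condition number. We show that this growth can be avoided on a large affine-invariant class. A convex function is quadratic exactly when its Bregman divergence is symmetric. If the divergence is symmetric up to a factor $1+\alpha$, then $M^{\alpha/2+o(1)}$ rounds give linear speedup at every sufficiently long horizon, and $M^{\Omega(\alpha)}$ rounds are necessary. More precisely, if the divergence grows between the powers $p$ and $q$ under dilation, the optimal number of rounds is $M^{\theta+o(1)}$ with $\theta=\frac{q-p}{2q(p-1)}$. The upper bound allows unbounded noise of strong growth type. The lower bound holds for all randomized algorithms.

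## 1 Introduction

Local SGD [2] saves communication by letting each of $M$ clients take $H$ steps in each of $K$ rounds. The goal is *linear speedup*: after $T=KH$ steps, the error should match that of one machine with $MT$ samples. For quadratics with identically distributed data, $K=1$ suffices [4]. For general smooth convex functions, every algorithm needs about $(MT)^{1/4}$ rounds [6].

This contrast has prompted a search for the right meaning of "nearly quadratic". Yuan and Ma [7] assume a Lipschitz Hessian. Sadchikov, Chezhegov, Beznosikov and Gasnikov [1] instead write $F=Q+R$, with $Q$ quadratic and $R$ convex and $\varepsilon L$-smooth. In both cases the guaranteed number of rounds for convex objectives grows polynomially in $T$, unless the function is exactly quadratic. Both measures also depend on the coordinates, although being quadratic does not.

We ask which functions share the main feature of quadratics, that *longer training does not require more communication*, and how many rounds they need. Our contributions are as follows.

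- **(a)** We measure approximate quadraticity by the asymmetry of the Bregman divergence and, more finely, by its scaling exponents $(p,q)$ (Assumption 1). For linear models, these can be bounded from the loss alone, whatever the data.
- **(b)** We give a local method that attains linear speedup in $M^{\theta+o(1)}$ rounds under the strong growth condition. The count does not depend on the horizon, the condition number or the dimension (Theorems 1 and 2).
- **(c)** We prove that the exponent $\theta$ is optimal for every pair $(p,q)$ (Theorem 3).
- **(d)** We deduce that asymmetry $\alpha$ costs $M^{\Theta(\alpha)}$ rounds (Corollary 1).

**Table 1.** Rounds needed for error $O(\sigma D/\sqrt{MT})$ on convex objectives, for large $T$. The smoothness $L$, noise $\sigma$, initial distance $D$ and Hessian Lipschitz constant are fixed.

| Reference | Class | Rounds | Lower bound applies to |
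|---|---|---|---|
| [4] | quadratic | $1$ | – |
| [3, 4, 5] | smooth | $\Theta(M^{3/2}T^{1/2})$ | Local SGD |
| [6] | smooth | $\tilde\Theta(M^{1/4}T^{1/4})$ | all algorithms |
| [6] | Lipschitz Hessian | $\tilde\Omega(M^{2/7}T^{1/7})$ | zero-respecting algorithms |
| [1] | $\varepsilon$-decomposition | $O(1+\varepsilon M^{3/2}T^{1/2})$ | – |
| **This work** | asymmetry $\alpha>0$ | $M^{\Theta(\alpha)}$ | all algorithms |
| **This work** | exponents $(p,q)$ | $M^{\frac{q-p}{2q(p-1)}+o(1)}$ | all algorithms |

## 2 Related work

The upper bounds for Local SGD in [3, 4] were shown to be tight in [5], using a piecewise quadratic function. The minimax rate over all algorithms was found, up to logarithms, by Woodworth, Bullins, Shamir and Srebro [6], who asked which further assumptions allow one to beat it. Novoselov et al. [11] recently determined the minimax rates under interpolation, for quadratic and for general convex objectives.

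Round counts independent of $T$ are known for strongly convex problems [8], but these guarantees deteriorate with the condition number. Stronger oracles also help. Bullins et al. [9] use Hessian-vector products. Dahan et al. [10] obtain a count depending only on $M$ through variance reduction, which evaluates one smooth sample at two points. We use one independent stochastic gradient per query and assume nothing about individual samples.

Several ingredients come from elsewhere. Bregman asymmetry is a reparametrization of the symmetry coefficient [12, 13], and Lemma 2 is a form of the engulfing property from Monge–Ampère theory [14]. The first part of Lemma 1 is standard for shifted N-functions [15]. Local losses serve as mirror maps in [16, 17]. Our outer loop is linear coupling [18], with the rate familiar from uniformly convex geometries [19]. Its block structure is inspired by Pisier's submultiplicativity argument [20]. The SGD estimate follows [21], and the lower bound adapts the rarely revealed chains of [22, 6].

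## 3 Problem formulation

The clients minimize a convex function $F$ on $\mathbb R^d$ with a minimizer $x_*$ satisfying $\|x_*\|\le D$. We write $\Delta(x)=F(x)-F(x_*)$.

In each of $K$ rounds, each client makes at most $H$ queries. A query $x$ returns $g(x,z)$ with a fresh sample $z\sim\mathcal D$. It may depend on a shared random seed, on all replies from earlier rounds, and on the client's own replies in the current round. The output $\hat x$ may depend on all replies. We set $T=KH$.

Our method uses copies of $F$ dilated about an anchor $a$. For a level $\ell\in\{0,\dots,J\}$, a weight $\beta\in[1,2]$ and a vector $G$, let
$$\varphi_{\ell,\beta,G}(w)=\langle G,w\rangle+\beta c_\ell\,\Delta(a+\tau_\ell w)+\tfrac{\lambda_\ell}{2}\|w\|^2 .$$
In the variable $u=a+\tau_\ell w$, this function equals $\beta c_\ell f(u)$ plus a constant, where
$$f(u)=F(u)+\langle v,u\rangle+\tfrac\nu2\|u-a\|^2,\qquad v=\frac{G}{\beta c_\ell\tau_\ell},\qquad \nu=\frac{\lambda_\ell}{\beta c_\ell\tau_\ell^2}.\tag{1}$$
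In the routine $\mathrm{Solve}(\ell,\beta,G)$, every client runs $H_\ell$ steps of averaged SGD on $f$ from $a$, as specified in Lemma 6. The server averages the results into $\hat u$ and returns $(\hat u-a)/\tau_\ell$. All parameter values are given in Appendix A.

> **Algorithm 1: one stage of Dilated Local SGD**
>
> **Input:** anchor $a$ and a budget of $U$ queries per client. Set $x_0=a$.
>
> **For** $k=1,\dots,N=\Lambda^J$:
> 1. For each $\ell\in\{1,\dots,J\}$ such that $\Lambda^{\ell-1}$ divides $k-1$, put $r=(k-1)\bmod\Lambda^\ell$ and update $w^{(\ell)}=\mathrm{Solve}(\ell,\,1+r/\Lambda^\ell,\,\sum_{i=k-r}^{k-1}g_i)$.
> 2. Set $z_k=a+\sum_{\ell=1}^Jw^{(\ell)}$ and $y_k=(1-\frac1n)x_{k-1}+\frac1nz_k$.
> 3. Let $g_k$ be the mean of $MH_{\rm b}$ stochastic gradients at $y_k$.
> 4. Set $h_k=\mathrm{Solve}(0,2,g_k)$ and $x_k=y_k+h_k/n$.
>
> **Return** $a^+=\frac1N\sum_{k=1}^Nx_k$.

The full method obtains its first anchor by ordinary SGD. It then runs logarithmically many stages with doubling budgets, each anchored at the previous output.

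## 4 Settings and Notation

The Bregman divergence of $F$ is $B(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$, and we put $B_x(h)=B(x+h,x)$. A superscript indicates a function other than $F$. Throughout, $F$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, so that $\frac\mu2\|h\|^2\le B_x(h)\le\frac L2\|h\|^2$. For $\mu>0$ we put $\kappa=L/\mu$.

**Definition 1 (Asymmetry).** The asymmetry $\alpha(F)$ is the least $\alpha\ge0$ such that $B(x,y)\le(1+\alpha)B(y,x)$ for all $x,y$. It is infinite if no such $\alpha$ exists.

**Assumption 1 ($(p,q)$-quadraticity).** There are $1<p\le2\le q<\infty$ and $A\ge1$ such that, for all $x,h$ and all $s\ge1$,
$$A^{-1}s^pB_x(h)\le B_x(sh)\le A\,s^qB_x(h).$$

Under this assumption we define
$$\theta=\frac{q-p}{2q(p-1)}.$$

**Proposition 1.**

a) Assumption 1 and the bound $\alpha(F)\le\alpha$ are preserved by sums, expectations, positive multiples, affine substitutions and the addition of convex quadratics.

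b) $\alpha(F)=0$ if and only if $F$ is quadratic. If $\alpha(F)\le\alpha$, then Assumption 1 holds with $A=1$, $p=\frac{2+\alpha}{1+\alpha}$ and $q=2+\alpha$, so that $\theta=\alpha/2$. Conversely, Assumption 1 implies $\alpha(F)<\infty$.

c) The $\varepsilon$-decomposition of [1] with $\mu>0$ implies $\alpha(F)\le\varepsilon\kappa$. It also implies Assumption 1 with $p=q=2$ and $A=1+\varepsilon\kappa$.

d) Let $F(x)=\mathbb E\,\phi(\langle X,x\rangle-Y)$, with any data $(X,Y)$ having finite second moments. If $1\le\phi''\le A$, then Assumption 1 holds with $p=q=2$. If $\phi$ is a smoothed $r$-th power loss, meaning that $\phi''(t)=\min\{\max\{|t|,t_1\},t_2\}^{r-2}$ with $r>1$ and $0<t_1\le t_2$, then it holds with $p=\min\{r,2\}$, $q=\max\{r,2\}$ and $A$ depending only on $r$.

The proof is in Appendix B. Our noise model is that of [1].

**Assumption 2 (Stochastic oracle).** For all $x$,
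$$\mathbb E\,g(x,z)=\nabla F(x),\qquad \mathbb E\|g(x,z)-\nabla F(x)\|^2\le\sigma^2+\rho\|\nabla F(x)\|^2 .$$

The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to positive constants depending only on $p,q,A$.

## 5 Convergence Analysis

We state the upper bounds for a target speedup $S\in[1,M]$. Linear speedup is the case $S=M$. Both theorems require
$$K\ge C\,S^{\theta}\,e^{C\theta\sqrt{\ln S}}\,\ln(2S).\tag{2}$$

**Theorem 1 (Unbounded variance with $\mu>0$).** *Let Assumptions 1 and 2 hold with $\mu>0$. If (2) holds and $T\ge CS^C(1+\rho)\kappa$, then Dilated Local SGD satisfies*
$$\mathbb E\,\Delta(\hat x)\le \mu D^2\exp\Big(-\frac{T}{C(1+\rho)\kappa}\Big)+\frac{C\sigma^2}{\mu ST}.$$

*Remark 1.* The parameters $\kappa$ and $\rho$ affect the amount of local work but not the number of rounds. For $p=q=2$, linear speedup takes $O(\ln(2M))$ rounds.

*Remark 2.* The exponent arises as follows. Dilating $F$ by $\tau$ and weighting it by $\tau^{-q}$ divides the local gradient noise by $\tau^{q-1}$. The dilated function misjudges $F$ by a factor up to $\tau^{q-p}$, and $N$ accelerated steps can absorb a factor $N^{p-1+p/q}$. The block structure limits the accumulation of local noise to about $N^{1/q}$. Thus $\sqrt S\approx\tau^{q-1}N^{-1/q}$, which gives $N\approx S^\theta$.

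Since (2) does not involve $\kappa$, regularization costs no extra rounds.

**Theorem 2 (Unbounded variance with $\mu=0$).** *Let Assumptions 1 and 2 hold with $\sigma>0$. If (2) holds and $T\ge CS^C(1+\rho)^2(1+LD/\sigma)^2$, then Dilated Local SGD on a regularized objective satisfies*
$$\mathbb E\,\Delta(\hat x)\le\frac{C\sigma D}{\sqrt{ST}}.$$

The next theorem shows that the exponent is optimal along the whole trade-off between rounds and speedup.

**Theorem 3 (Lower bound).** *Let $1<p\le2\le q$ with $p<q$, and let $A\ge A_0(p,q)$ for a suitable constant $A_0$. Fix $M,K,H\ge1$ and $\sigma>0$, and put*
$$\bar S=\ln(8M)\,\big(K\ln(8M)\big)^{1/\theta}.$$
*In sufficiently high dimension, every randomized algorithm has instances as follows, satisfying Assumptions 1 and 2 with $\rho=0$.*

*a) For every $\mu>0$, there is a $\mu$-strongly convex instance with $\kappa\le C\bar S^C$ and $\|x_*\|^2\le C\sigma^2/(\mu^2T)$ on which*
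$$\mathbb E\Delta(\hat x)\ge \frac{c\,\sigma^2}{\mu\bar ST}.$$

*b) For all $L,D>0$ with $T\ge C\bar S^C\sigma^2/(LD)^2$, there is an $L$-smooth instance with $\|x_*\|\le D$ on which*
$$\mathbb E\Delta(\hat x)\ge \frac{c\,\sigma D}{\sqrt{\bar ST}}.$$

*c) For every $\alpha>0$, both statements hold with Assumption 1 replaced by $\alpha(F)\le\alpha$, with $\theta=\alpha/17$, and with constants depending only on $\alpha$.*

We say that $K(M)$ rounds *give linear speedup on a class* if there is a constant $C'$ with the following property. For all $M,L,\sigma,D$ and all large $H$, some algorithm has error at most $C'\sigma D/\sqrt{MT}$, uniformly over the class and the dimension.

**Corollary 1.** *Under Assumption 1 with $p<q$ and $A\ge A_0$, linear speedup requires $\Omega(M^\theta/\ln^{1+\theta}(8M))$ rounds and is attained with $M^{\theta+o(1)}$ rounds. On the class $\alpha(F)\le\alpha$, it requires $M^{\alpha/17-o(1)}$ rounds and is attained with $M^{\alpha/2+o(1)}$ rounds.*

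*Proof.* For the upper bounds, take $S=M$ in Theorem 2 and use Proposition 1b. For the lower bounds, Theorem 3 forces $\bar S=\Omega(M)$. ∎

## 6 Discussion

Two examples from [1] show how the present notion differs from the earlier one.

The first equals $x^2/5$ for $x<0$ and $x^2$ for $x\ge0$. Its $\varepsilon$ does not decay near the optimum, and functions of this kind force constant-stepsize Local SGD to use $\Omega(M^{3/2}\sqrt T)$ rounds [5]. However, it has $p=q=2$. Every linear model with this loss therefore admits linear speedup in $O(\ln(2M))$ rounds, even when $\varepsilon\kappa$ is arbitrarily large.

The second is $\ln\cosh x$. It is very close to a quadratic near its optimum, but its linear tails give it infinite asymmetry. The hard instance of [6] also has linear tails. A bounded jump in curvature thus obstructs Local SGD but not other local methods, while a steady drift of curvature across scales can obstruct every method.

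Several questions remain. For $(p,q)$-quadratic functions our bounds differ by a factor $M^{o(1)}$. For the class $\alpha(F)\le\alpha$, the exponent is located only between $\alpha/17$ and $\alpha/2$. We have not optimized the constants or the polynomial burn-in $S^C$. Assumption 1 is global, and for $\mu=0$ it does not follow from the $\varepsilon$-decomposition. Finally, as in [6], the lower bound uses high dimension and an oracle that is not the gradient of a smooth sample loss.

## Appendix A. Notation

Let $\Gamma\ge1$ be the constant of Lemma 2. Put
$$\bar\kappa=(1+\rho)\kappa,\qquad \eta=\frac{q(p-1)}{q-1}\in(0,2],\qquad C_1=(16\Gamma)^{3/\eta}\ge64 .$$

| Parameter | Value |
|---|---|
| number of levels | $J=\lceil1+4\theta+\theta\sqrt{\ln S}\rceil$ |
| branching | $\Lambda=\lceil(C_1^J(J^2S)^\theta)^{1/(J-2\theta)}\rceil$ |
| steps and momentum | $N=\Lambda^J$, $\;n=N/8$ |
| dilations | $\tau=(J\Lambda N^{1/q}\sqrt S)^{1/(q-1)}$, $\;\tau_\ell=\tau\Lambda^{(J-\ell)/q}$ |
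| weights | $c_\ell=\frac{N}{64\Gamma\tau^q}(4\Gamma\Lambda)^{\ell-J}$ |
| regularization | $\lambda=N\mu/16$, $\;\lambda_\ell=\lambda\frac{J+\ell}{2J}$ |
| local steps | $H_\ell=\lfloor U/(2(J+1)\Lambda^{J-\ell+1})\rfloor$, $\;H_{\rm b}=\lfloor U/(2N)\rfloor$ |

Note that $\Lambda\ge64$, $\tau\ge1$, $c_J\le N/64$ and $c_0\le1/64$. A stage makes at most $\Lambda^{J-\ell+1}$ calls to Solve at level $\ell$, so it uses at most $U$ queries per client.

Let $\Phi_\ell(G)=\min_w\varphi_{\ell,2,G}(w)$. For a call to Solve with objective $\varphi=\varphi_{\ell,\beta,G}$, let $w^\circ$ be the exact minimizer and put $u^\circ=a+\tau_\ell w^\circ$. Then
$$\varphi(w)-\varphi(w^\circ)=\beta c_\ell B(a+\tau_\ell w,u^\circ)+\tfrac{\lambda_\ell}2\|w-w^\circ\|^2 .\tag{3}$$
If the call returns $\hat w$, its *error* and *excess* are
$$e=\varphi(\hat w)-\varphi(w^\circ),\qquad X=2Je-\frac{c_\ell}{2\Gamma\Lambda}\Delta(u^\circ).$$
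Finally, let $\xi_k=g_k-\nabla F(y_k)$.

## Appendix B. Basic facts

**Lemma 1.** *Let $\phi''=w$ be even, positive and continuous. Suppose that on $(0,\infty)$ the function $t^{2-p}w(t)$ is nondecreasing and $t^{2-q}w(t)$ is nonincreasing. Then*
$$B^\phi_x(h)\asymp h^2w(|x|+|h|),$$
*and $\phi$ satisfies Assumption 1, with constants depending only on $p,q$. If $q=2$, then also $\alpha(\phi)\le4(2-p)/(p-1)=16\theta$.*

*Proof.* Let $h\ne0$, $m=\max\{|x|,|x+h|\}$ and $\vartheta(s)=|x+sh|/m$ for $s\in[0,1]$. Then
$$B_x^\phi(h)=h^2\int_0^1(1-s)\,w(x+sh)\,ds,\qquad \vartheta(s)^{q-2}\le\frac{w(x+sh)}{w(m)}\le\vartheta(s)^{p-2}.$$
The segment $[x,x+h]$ has an endpoint of modulus $m$, so the set $\{\vartheta\le\delta\}$ has measure at most $2\delta$. Hence $\int\vartheta^{p-2}\le2^{2-p}/(p-1)$. Also, the set $\{s\le\frac12,\ \vartheta>\frac18\}$ has measure at least $\frac14$, so $\int(1-s)\vartheta^{q-2}\ge8^{1-q}$.

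Since $m\le|x|+|h|\le3m$, the equivalence follows. It implies Assumption 1, because $w(|x|+s|h|)/w(|x|+|h|)\in[s^{p-2},s^{q-2}]$ for $s\ge1$.

If $q=2$, both divergences between $x$ and $x+h$ lie between $\frac12h^2w(m)$ and $h^2w(m)\big(\frac12+\int(\vartheta^{p-2}-1)\big)$. The last claim follows from $2^{2-p}\le3-p$. ∎

**Lemma 2.** *Under Assumption 1 there is $\Gamma=\Gamma(q,A)\ge1$ such that, for all $a,x,y,\hat y$ and $s\ge1$,*
$$B(x,y)\le\Gamma s^{-p}\big[\Delta(a+s(x-y))+\Delta(x)+\Delta(a)\big],\tag{4}$$
$$\Delta(a+s(x-\hat y))\le\Gamma\big[s^qB(x,y)+s^qB(\hat y,y)+\Delta(x)+\Delta(a)\big],\tag{5}$$
$$\Delta(y)\le\Gamma\big[\Delta(x)+\min\{B(x,y),B(y,x)\}\big],\tag{6}$$
$$\Delta(a+s(x_*-a))\le\Gamma s^q\Delta(a).\tag{7}$$

*Proof.* The function $B_x(\cdot)$ is convex and nonnegative, vanishes at $0$, and differs from $F(x+\cdot)$ by an affine function. It also satisfies $B_x(2h)\lesssim B_x(h)$. This yields five facts.

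(i) $B_x(u+v)\le\frac12B_x(2u)+\frac12B_x(2v)\lesssim B_x(u)+B_x(v)$.

(ii) $B(x,x+h)=\langle\nabla B_x(h),h\rangle-B_x(h)\le B_x(2h)\lesssim B(x+h,x)$.

(iii) $B_x(-h)\le B(x-h,x+h)\lesssim B(x,x+h)\lesssim B_x(h)$. The first step uses the three-point identity and monotonicity of $\nabla F$.

(iv) $B_y(h)\le B_y(h)+B_y(-h)\le B_x(y-x+h)+B_x(y-x-h)\lesssim B_x(h)+B(y,x)$.

(v) $B(z,y)\lesssim B(z,x)+B(y,x)$. This follows from (iv) with $h=z-y$, then (i) and (iii).

Put $\omega(h)=B_{x_*}(h)=\Delta(x_*+h)$. Facts (i)–(iv) give
$$\Delta(a+h)+\Delta(a)\asymp\omega(h)+\Delta(a),\qquad B_x(-h)+\Delta(x)\asymp\omega(h)+\Delta(x).$$

For (4), combine these equivalences with $B(x,y)\lesssim B_x(y-x)\le As^{-p}B_x(s(y-x))$. For (5), combine them with $B_x(s(\hat y-x))\le As^qB(\hat y,x)$ and (v). Inequality (6) follows from (v) and (ii). The left side of (7) equals $\omega((s-1)(x_*-a))$, which is at most $\omega(s(x_*-a))\lesssim s^q\Delta(a)$. ∎

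*Proof of Proposition 1.* a) The divergence is linear in $F$ and commutes with affine substitutions. For a quadratic it is symmetric and homogeneous of degree two.

b) Suppose $B$ is symmetric. Subtracting an affine function, assume $F(0)=0$ and $\nabla F(0)=0$. Symmetry at $(x,0)$ gives $F(x)=\frac12\langle\nabla F(x),x\rangle$. Symmetry at $(x,y)$ then gives $\langle\nabla F(x),y\rangle=\langle\nabla F(y),x\rangle$, so $\nabla F$ is linear.

Next let $\alpha(F)\le\alpha$ and $\phi(s)=B_x(sh)$. Since $s\phi'(s)-\phi(s)=B(x,x+sh)$, we have $p\phi\le s\phi'\le q\phi$ for the stated $p,q$. Thus $\phi(s)/s^p$ is nondecreasing and $\phi(s)/s^q$ is nonincreasing. The converse is fact (ii) above.

c) In [1], $\mu=\mu_Q+\mu_R$ is the sum of the strong convexity constants of $Q$ and $R$. The quadratic form $P(h)=B^Q_x(h)+\frac{\mu_R}2\|h\|^2$ does not depend on $x$ and satisfies $P\le B_x\le(1+\varepsilon\kappa)P$. Both claims follow.

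d) Apply a), together with the bound $\frac12h^2\le B_x^\phi(h)\le\frac A2h^2$ in the first case and Lemma 1 in the second. ∎

**Lemma 3.** *The parameters of Appendix A satisfy*
$$2n\Gamma(n\tau_0)^{-p}\le c_0,\qquad N\le CS^\theta e^{C\theta\sqrt{\ln S}}.$$
*Moreover, $J,\Lambda,N$ and $1/c_0$ are at most $CS^C$.*

*Proof.* We have $\tau_0=\tau N^{1/q}$ and $1/c_0=64\Gamma(4\Gamma)^J\tau^q$. For the first inequality it therefore suffices that
$$1024\,\Gamma^2(4\Gamma)^J\tau^{q-p}\le N^{p-1+p/q}.$$
Substitute the value of $\tau$, and use $p-1+\frac pq-\frac{q-p}{q(q-1)}=\eta$ and $\frac{q-p}{2(q-1)}=\theta\eta$. The condition becomes
$$1024\,\Gamma^2(4\Gamma)^J(J^2\Lambda^2S)^{\theta\eta}\le N^\eta .$$
This holds because the choice of $\Lambda$ gives $N\ge C_1^J(J^2\Lambda^2S)^\theta$.

Since $J\ge4\theta$, we have $J/(J-2\theta)\le1+4\theta/J\le2$. Hence $\ln N\le\theta\ln S+4\theta^2(\ln S)/J+CJ$, which gives the bound on $N$. The remaining bounds follow from the definitions. ∎

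## Appendix C. Descent lemmas

In Appendices C–E we assume $\mu>0$. The inequalities of this appendix hold for every realization of the noise.

Partition $\{1,\dots,N\}$ into consecutive *level-$\ell$ blocks* of length $\Lambda^\ell$. For $\ell\ge1$, each such block consists of $\Lambda$ blocks of level $\ell-1$. Let $G_1,\dots,G_\Lambda$ be the sums of the $g_k$ over these sub-blocks. During the $j$-th sub-block, $w^{(\ell)}$ is constant. It equals the output $\hat w_{j-1}$ of Solve for the objective $\varphi_{j-1}$, where
$$\varphi_j=\varphi_{\ell,\;1+j/\Lambda,\;G_1+\dots+G_j}.$$
Let $e_j$ and $X_j$ be the error and excess of the call for $\varphi_j$.

**Lemma 4 (One block).** *For every block of level $\ell\ge1$,*
$$\sum_{j=1}^\Lambda\big[\langle G_j,\hat w_{j-1}\rangle+\Phi_{\ell-1}(G_j)\big]\le\Phi_\ell\Big(\sum_{j=1}^\Lambda G_j\Big)+\frac{c_\ell}2\Delta(a)+\sum_{j=0}^{\Lambda-1}X_j .$$

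*Proof.* Let $w_j$ minimize $\varphi_j$, and put $u_j=a+\tau_\ell w_j$ and $\hat u_j=a+\tau_\ell\hat w_j$. We have
$$\varphi_j(w_j)=\varphi_{j-1}(w_j)+\langle G_j,w_j\rangle+\tfrac{c_\ell}\Lambda\Delta(u_j).$$
Applying (3) to $\varphi_{j-1}$ at $w_j$ and at $\hat w_{j-1}$ gives
$$\begin{aligned}\varphi_j(w_j)-\varphi_{j-1}(w_{j-1})+2Je_{j-1}\ge{}&\langle G_j,w_j\rangle+\tfrac{c_\ell}\Lambda\Delta(u_j)\\&+c_\ell\big[B(u_j,u_{j-1})+B(\hat u_{j-1},u_{j-1})\big]\\&+\tfrac{\lambda_\ell}2\big[\|w_j-w_{j-1}\|^2+2J\|\hat w_{j-1}-w_{j-1}\|^2\big].\end{aligned}$$
Put $h=w_j-\hat w_{j-1}$. By the Cauchy–Schwarz inequality and $\lambda_\ell\ge(1+\frac1{2J})\lambda_{\ell-1}$, the last line is at least $\frac{\lambda_{\ell-1}}2\|h\|^2$.

Apply (5) with $s=\Lambda^{1/q}$ and multiply by $2c_{\ell-1}=c_\ell/(2\Gamma\Lambda)$:
$$2c_{\ell-1}\Delta(a+\tau_{\ell-1}h)\le\tfrac{c_\ell}2\big[B(u_j,u_{j-1})+B(\hat u_{j-1},u_{j-1})\big]+\tfrac{c_\ell}{2\Lambda}\big[\Delta(u_j)+\Delta(a)\big].$$
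Since $\varphi_{\ell-1,2,G_j}(h)\ge\Phi_{\ell-1}(G_j)$, we obtain
$$\varphi_j(w_j)-\varphi_{j-1}(w_{j-1})+2Je_{j-1}\ge\langle G_j,\hat w_{j-1}\rangle+\Phi_{\ell-1}(G_j)+\tfrac{c_\ell}{2\Lambda}\big[\Delta(u_j)-\Delta(a)\big].$$
Sum over $j$, and use $\varphi_\Lambda(w_\Lambda)=\Phi_\ell(\sum_jG_j)$ and $\varphi_0(w_0)\ge c_\ell\Delta(u_0)$. ∎

**Lemma 5 (One stage).** *With $\sum X$ taken over all calls to Solve in the stage,*
$$\sum_{k=1}^N\Big[\tfrac{63}{64}\Delta(x_k)+nB(x_k,y_k)\Big]\le\frac N4\Delta(a)+\sum X+\sum_{k=1}^N\Big[\frac{\|\xi_k\|^2}\lambda-\langle\xi_k,z_k-x_*\rangle\Big].$$

*Proof.* Sum Lemma 4 over all blocks of levels $1,\dots,J$. The terms $\Phi_\ell$ with $0<\ell<J$ cancel. Since $\sum_\ell\Lambda^{J-\ell}c_\ell/2\le c_J\le N/64$, we get
$$\sum_k\big[\langle g_k,z_k-a\rangle+\Phi_0(g_k)\big]\le\Phi_J\Big(\sum_kg_k\Big)+\frac N{64}\Delta(a)+\sum_{\text{levels}\ge1}X .$$
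Test the minimum defining $\Phi_J$ at $w=x_*-a$. By (7) and strong convexity,
$$\Phi_J\Big(\sum_kg_k\Big)\le\sum_k\langle g_k,x_*-a\rangle+\Big(\frac N{32}+\frac N{16}\Big)\Delta(a).$$

Now consider the call that produces $h_k$, and put $\hat u=a+\tau_0h_k$. By (3) and (6), $c_0\Delta(\hat u)\ge c_0\Delta(u^\circ)/\Gamma-e/2$. Subtracting this from $\varphi_{0,2,g_k}(h_k)=\Phi_0(g_k)+e$ gives
$$\langle g_k,h_k\rangle+c_0\Delta(a+\tau_0h_k)+\tfrac\lambda4\|h_k\|^2\le\Phi_0(g_k)+X .$$
The last three displays combine to
$$\sum_k\Big[\langle g_k,z_k+h_k-x_*\rangle+c_0\Delta(a+\tau_0h_k)+\tfrac\lambda4\|h_k\|^2\Big]\le\frac{7N}{64}\Delta(a)+\sum X.\tag{8}$$

Next, $nx_k=(n-1)x_{k-1}+z_k+h_k$. The tangent plane of $F$ at $y_k$ lies below $F$ at $x_{k-1}$ and at $x_*$, so
$$n\Delta(x_k)-(n-1)\Delta(x_{k-1})\le\langle g_k-\xi_k,z_k+h_k-x_*\rangle+nB(x_k,y_k).$$
By (4) with $s=n\tau_0$ and Lemma 3,
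$$2nB(x_k,y_k)\le c_0\Delta(a+\tau_0h_k)+\tfrac1{64}\big[\Delta(x_k)+\Delta(a)\big].$$
Add these two inequalities, use $-\langle\xi_k,h_k\rangle\le\frac\lambda4\|h_k\|^2+\frac1\lambda\|\xi_k\|^2$, sum over $k$, and apply (8). The coefficient of $\Delta(a)$ is at most $\frac N8+\frac{7N}{64}+\frac N{64}=\frac N4$. ∎

## Appendix D. Variance lemmas

Since $\|\nabla F\|^2\le2L\Delta$, Assumption 2 implies
$$\mathbb E\|g(x,z)-\nabla F(x)\|^2\le\sigma^2+2\rho L\Delta(x).\tag{9}$$
This is the only variance bound used below. Together with smoothness, it ensures that all iterates have finite second moments.

**Lemma 6 (Local SGD run).** *Let $f$ have the form (1) with any $v$ and $\nu\ge0$, and let $u^\circ$ be its minimizer. Put $\mu'=\mu+\nu$ and $t_0=4\Gamma\bar\kappa$. Run SGD on $f$ with stepsizes $\gamma_t=2/(\mu'(t+t_0))$, and let $\hat u$ be the average of $u_0,\dots,u_{m-1}$ with weights proportional to $t+t_0$. Then*
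$$\mathbb Ef(\hat u)-f(u^\circ)\le\frac{\mu't_0\|u_0-u^\circ\|^2}{2m}+\frac{4\sigma_\circ^2}{\mu'm},\qquad\sigma_\circ^2=\sigma^2+2\Gamma\rho L\Delta(u^\circ).$$
*The same bound holds for the mean of several such runs.*

*Proof.* Let $\delta(u)=f(u)-f(u^\circ)$, so that $\delta(u)\ge B(u,u^\circ)$. By (9) and (6), the stochastic gradient of $f$ at $u$ has second moment at most
$$2(L+\nu)\delta(u)+\sigma^2+2\rho L\Gamma\big(\Delta(u^\circ)+\delta(u)\big)\le2\Gamma\bar\kappa\mu'\delta(u)+\sigma_\circ^2.$$
Put $r_t=\mathbb E\|u_t-u^\circ\|^2$. For any stepsize $\gamma\le1/(2\Gamma\bar\kappa\mu')$, strong convexity gives
$$r_{t+1}\le(1-\mu'\gamma)r_t-\gamma\,\mathbb E\delta(u_t)+\gamma^2\sigma_\circ^2.\tag{10}$$
With $\gamma=\gamma_t$ this implies
$$(t+t_0)\mathbb E\delta(u_t)\le\tfrac{\mu'}2\big[(t+t_0-1)^2r_t-(t+t_0)^2r_{t+1}\big]+2\sigma_\circ^2/\mu'.$$
Sum over $t$ and divide by the total weight, which is at least $\max\{mt_0,m^2/2\}$. Jensen's inequality gives both claims. ∎

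**Lemma 7 (Contraction).** *If $H_0\ge128\,\Gamma^2J\Lambda\bar\kappa(1+N/c_0)$, then, conditionally on $a$,*
$$\mathbb E\Delta(a^+)\le\tfrac13\Delta(a)+\frac{70\sigma^2}{\mu SU}.$$

*Proof.* Consider a call at level $\ell$ and condition on the past. Strong convexity gives $\|a-u^\circ\|^2\le\frac4\mu(\Delta(a)+\Delta(u^\circ))$, and $\nu/\mu\le N/c_0$. Multiplying the bound of Lemma 6 by $\beta c_\ell$ yields
$$\mathbb Ee\le\frac{32c_\ell^2\tau_\ell^2\sigma^2}{\lambda H_\ell}+\frac{32\,\Gamma\bar\kappa(1+N/c_0)\,c_\ell}{H_\ell}\big(\Delta(a)+\Delta(u^\circ)\big).$$
Since $H_\ell\ge H_0$, the term in $\Delta(u^\circ)$ is cancelled in the excess:
$$\mathbb EX\le\frac{64Jc_\ell^2\tau_\ell^2\sigma^2}{\lambda H_\ell}+\frac{c_\ell}{2\Gamma\Lambda}\Delta(a).$$

There are at most $\Lambda^{J-\ell+1}$ calls at level $\ell$. Moreover,
$$H_\ell\ge\frac U{8J\Lambda^{J-\ell+1}},\qquad\Lambda^{J-\ell}c_\ell\tau_\ell\le4^{\ell-J}\,\frac{N^{1+1/q}\tau^{1-q}}{64}=\frac{4^{\ell-J}N}{64J\Lambda\sqrt S}.$$
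Summing over all calls and using $\lambda=N\mu/16$, we find
$$\mathbb E\sum X\le\frac N{64}\Delta(a)+\frac{3N\sigma^2}{\mu SU}.$$

The point $z_k$ is fixed before $g_k$ is sampled, so $\mathbb E\langle\xi_k,z_k-x_*\rangle=0$. By (9), (6) and $H_{\rm b}\ge\max\{H_0,U/(4N)\}$,
$$\frac{\mathbb E\|\xi_k\|^2}\lambda\le\frac{64\sigma^2}{\mu MU}+\frac1{64}\mathbb E\big[\Delta(x_k)+B(x_k,y_k)\big].$$
Insert these bounds into Lemma 5 and divide by $N$. By convexity and $S\le M$,
$$\tfrac{62}{64}\,\mathbb E\Delta(a^+)\le\tfrac{17}{64}\Delta(a)+\frac{67\sigma^2}{\mu SU},$$
which implies the claim. ∎

## Appendix E. Proof of Theorem 1

**Initialization.** Let $m=\lfloor T/8\rfloor$. One client runs $m$ SGD steps on $F$ from the origin with stepsize $\gamma=1/(2\Gamma\bar\kappa\mu)$. By (10), the mean squared distance to $x_*$ is then at most $D^2e^{-\mu\gamma m}+\gamma\sigma^2/\mu$. The client continues with $m$ steps of the method of Lemma 6 for $f=F$, and outputs $a_0$. Since $m\ge2\Gamma\bar\kappa$,
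$$\mathbb E\Delta(a_0)\le\mu D^2e^{-m/(2\Gamma\bar\kappa)}+\frac{5\sigma^2}{\mu m}.$$

**Stages.** Run $I=\lceil\log_2(2S)\rceil$ stages with budgets $U_i=2^{i-I}T/8$ for $i=1,\dots,I$, and let $\hat x$ be the last output. Every $U_i$ is at least $T/(16S)$. By Lemma 3, the hypothesis $T\ge CS^C\bar\kappa$ therefore ensures the condition of Lemma 7 in every stage. Hence
$$\mathbb E\Delta(\hat x)\le3^{-I}\,\mathbb E\Delta(a_0)+\frac{560\sigma^2}{\mu ST}\sum_{i=1}^I\Big(\frac23\Big)^{I-i}.$$
Since $3^{-I}\le1/S$, this is the claimed bound.

**Rounds.** The method consists of at most $P=1+3NI$ phases of local computation, because the calls in step 1 can share one phase. Their total length is at most $T/2$. A phase of length $t$ fits into $\lceil t/H\rceil$ rounds, so at most $K/2+P$ rounds are used. By (2) and Lemma 3, this is at most $K$. ∎

## Appendix F. Proof of Theorem 2

Put $\mu=\sigma/(D\sqrt{ST})$ and $F_\mu=F+\frac\mu2\|\cdot\|^2$. Let $\Delta_\mu$ denote the suboptimality for $F_\mu$. By Proposition 1a, $F_\mu$ satisfies Assumption 1 with the same constants. Its minimizer has norm at most $D$, and $\Delta\le\Delta_\mu+\mu D^2/2$.

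Consequently, the oracle $g(x,z)+\mu x$ satisfies (9) for $F_\mu$, with $\sigma^2$ replaced by $\sigma^2+\rho L\mu D^2$. The condition number of $F_\mu$ is at most $(1+LD/\sigma)\sqrt{ST}$, so the assumed bound on $T$ implies the one required in Theorem 1. That theorem gives
$$\mathbb E\Delta(\hat x)\le\tfrac32\mu D^2+\frac{C\sigma^2}{\mu ST}+\frac{C\rho LD^2}{ST}.$$
Since $\rho L/T\le\mu$, each term is at most $C\mu D^2=C\sigma D/\sqrt{ST}$. ∎

## Appendix G. Proof of Theorem 3

The symbols introduced here are local to this appendix. Put $N=8\lceil K\ln(8M)\rceil$ and $G=N^{1+1/(2\theta)}$.

We use even $C^2$ functions $W,\psi$ that vanish at $0$ and satisfy
$$\begin{gathered}1\le W''\le N^C,\qquad W''=1\text{ on }[-1,1],\\ 0\le\psi''\le N^2,\qquad\psi''=N^2\text{ on }[-\tfrac1N,\tfrac1N],\qquad|\psi'|\le CG .\end{gathered}\tag{11}$$
Steps 1–4 prove the error bounds for any such pair. Steps 5 and 6 choose pairs for which the objective lies in the required class.

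**Step 1: the objective.** Draw distinct indices $i_1,\dots,i_N$ uniformly from $\{1,\dots,d\}$. With the convention $x_{i_0}=1$, put
$$l_j(x)=x_{i_j}-x_{i_{j-1}},\qquad \Psi(x)=\sum_{j=1}^N\psi(l_j(x)).$$
Fix a smooth function $\zeta_0$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $R\ge2\sqrt N$, let $\zeta(x)=\zeta_0(\|x\|/R)$. Define
$$F(x)=\sum_{i=1}^dW(x_i)+\zeta(x)\Psi(x),\qquad F_\gamma(x)=\sum_{i=1}^dW(x_i)+\gamma\Psi(x)\quad(0\le\gamma\le1).$$
We claim that, with $\delta_R=CNG/R$,
$$\big|B_x(h)-B^{F_\gamma}_x(h)\big|\le\delta_R\|h\|^2\qquad\text{for }\gamma\in\{\zeta(x),\zeta(x+h)\}.\tag{12}$$
Indeed, $\Psi$ is $CNG$-Lipschitz, $0\le\Psi(x)\le CNG(1+\|x\|)$, and
$$B_x^{\zeta\Psi}(h)=\zeta(x)B^\Psi_x(h)+\Psi(x)B_x^\zeta(h)+\big(\zeta(x+h)-\zeta(x)\big)\big(\Psi(x+h)-\Psi(x)\big).$$
The last term is $O(NG\|h\|^2/R)$, since $\|\nabla\zeta\|\le C/R$. The middle term obeys the same bound when $\|x\|\le4R$, since $\|\nabla^2\zeta\|\le C/R^2$. When $\|x\|>4R$, the middle term equals $\Psi(x)\zeta(x+h)$. This vanishes unless $\|h\|\ge\|x\|/2>2R$, and then the bound holds again. Finally, replacing $\zeta(x)$ by $\zeta(x+h)$ in the first term changes it by $O(NG\|h\|^2/R)$. This proves (12).

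Take $R$ so large that $\delta_R\le1/4$. Then $F$ is $\frac12$-strongly convex and $CN^C$-smooth.

**Step 2: the minimizer.** With $s_0=1$, let $(s_1,\dots,s_N)$ minimize
$$\tfrac12\sum_{j=1}^Ns_j^2+\tfrac{N^2}2\sum_{j=1}^N(s_j-s_{j-1})^2 .$$
Clipping to $[0,1]$ does not increase this function, so every $s_j$ lies in $[0,1]$. Summing the optimality conditions gives $N^2(s_{j-1}-s_j)=\sum_{k\ge j}s_k$. Hence
$$0\le s_{j-1}-s_j\le\frac{N-j+1}{N^2}\le\frac1N,\qquad s_j\ge1-\frac{N+1}{2N}\ge\frac14 .$$
Consider the point with coordinates $x_{i_j}=s_j$ and all other coordinates zero. Its norm is at most $\sqrt N<R$, and by (11) it is stationary for $F$. It is therefore $x_*$.

**Step 3: the oracle.** Let $P_j=\zeta\cdot(\psi\circ l_j)$ for $j\le N$, and $P_{N+1}=0$. For a threshold $\delta\le1/8$, let $j(x)$ be the largest $j\in\{0,\dots,N\}$ with $|x_{i_j}|>\delta$. Each query draws independent coins $z\sim\mathrm{Ber}(1/H)$ and $z'\sim\mathrm{Ber}(1/(8MT))$, and returns
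$$\nabla\sum_iW(x_i)+\sum_{j\le j(x)}\nabla P_j(x)+Hz\,\nabla P_{j(x)+1}(x)+8MTz'\sum_{j>j(x)+1}\nabla P_j(x).$$
This reply is unbiased. We always have $\|\nabla P_j\|\le CG$. For $j>j(x)+1$ we have $|l_j(x)|\le2\delta$, so $\|\nabla P_j(x)\|\le CN^2\delta$. For small enough $\delta$, the variance is therefore at most
$$CHG^2\le C_2NT\bar S=:\sigma_0^2$$
with a suitable constant $C_2$.

**Step 4: progress of an arbitrary algorithm.** We may assume that all $MT$ queries are made. Let $n_k$ be the largest number of outcomes $z=1$ seen by any one client in round $k$. By Jensen's inequality,
$$\mathbb En_k\le\ln\Big(M\big(1+\tfrac{e-1}H\big)^H\Big)\le\ln(8M).$$
By Markov's inequality, $\sum_kn_k\le N/2$ with probability at least $3/4$. Also, all coins $z'$ vanish with probability at least $7/8$.

Define the *depth* of a query in round $k$ as $n_1+\dots+n_{k-1}$ plus the number of earlier outcomes $z=1$ of that client in that round. The output has depth $\sum_kn_k$. Consider an *ideal run* with the same seed and the same coins $z$. In it, the $z'$-term is dropped, and at depth $t$ the maximum defining $j(x)$ is restricted to $j\le t$.

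Condition on the seed and the coins. In the ideal run, a reply at depth $t$ depends only on the query and on the first $t+z$ hidden indices. By induction, every query or output of depth $t$ depends only on the first $t$ hidden indices.

Call such a point $x$ *bad* if $\|x\|\le2R$ and $|x_{i_j}|>\delta$ for some $j>t$. A point of norm at most $2R$ has at most $4R^2/\delta^2$ coordinates of modulus above $\delta$. Each later index is conditionally uniform on at least $d-N$ values. So a bad point occurs with probability at most
$$\frac{(MT+1)\,N\cdot4R^2}{\delta^2(d-N)},$$
which is at most $1/8$ for large $d$.

With probability at least $1/2$, no point is bad, all $z'$ vanish, and $\sum_kn_k\le N/2$. On this event the real and ideal runs coincide. Indeed, at each query either $\|x\|>2R$ and all $\nabla P_j(x)$ vanish, or the restriction on $j(x)$ has no effect.

On the same event, either $\|\hat x\|>2R$, or $|\hat x_{i_j}|\le1/8$ for all $j>N/2$. By Step 2, $\|\hat x-x_*\|^2\ge N/128$ in both cases. Hence $\mathbb E\Delta(\hat x)\ge N/1024$ for some fixed choice of the indices.

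Now rescale the objective to $2\mu r^2F(x/r)$ with $r=\sigma/(2\mu\sigma_0)$, and rescale the oracle accordingly. The new objective is $\mu$-strongly convex with $\kappa\le CN^C\le C\bar S^C$, and the variance is at most $\sigma^2$. Moreover,
$$\|x_*\|^2\le r^2N=\frac{\sigma^2}{4C_2\mu^2\bar ST},\qquad\mathbb E\Delta(\hat x)\ge\frac{\mu r^2N}{512}.$$
These are the bounds of a). For b), choose $\mu$ so that $r^2N=D^2$. The condition on $T$ then ensures $\kappa\mu\le L$. Rescaling preserves both Assumption 1 and the asymmetry, so it remains to choose $W$ and $\psi$.

**Step 5: the class of Assumption 1.** Let $b=N^{p/(q-p)}$, so that $b^{q-1}=G$. Define
$$W''(t)=\min\{\max\{|t|,1\},b\}^{q-2},\qquad\bar\psi''(t)=N^2\max\{1,N|t|\}^{p-2},$$
$$\pi(t)=\max\{1,|t|/b\}^{-2},\qquad\psi''=\pi\,\bar\psi''.$$
Then $\bar\psi''(b)=b^{q-2}$ and $|\psi'|\le\int_0^\infty\psi''\le(\frac1{p-1}+1)b^{q-1}$, so (11) holds. Lemma 1 applies to $W$ and to $\bar\psi$.

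Put $\eta_j=l_j(x+h)-l_j(x)$, which is linear in $h$. We claim that
$$B_x(h)\asymp\sum_iB^W_{x_i}(h_i)+\zeta(x)\sum_j\pi(l_j(x))\,B^{\bar\psi}_{l_j(x)}(\eta_j).\tag{13}$$
By (12), this is true with $B^\psi_{l_j(x)}(\eta_j)$ in place of $\pi(l_j(x))B^{\bar\psi}_{l_j(x)}(\eta_j)$. We compare these two quantities in two cases.

- If $|\eta_j|\le b$, then $\pi$ stays within a factor $4$ of $\pi(l_j(x))$ along the segment. The two quantities therefore agree within a factor $4$.
- If $|\eta_j|>b$, both are at most $B^{\bar\psi}_{l_j(x)}(\eta_j)\lesssim\eta_j^2b^{q-2}$ by Lemma 1. Some coordinate $i$ appearing in $l_j$ has $|h_i|\ge|\eta_j|/2>b/2$, and Lemma 1 gives $B^W_{x_i}(h_i)\gtrsim\eta_j^2b^{q-2}$. Each coordinate appears in at most two of the $l_j$, so these terms are absorbed by the first sum.

This proves (13). The coefficients in (13) do not depend on $h$, and each divergence on its right side has the scaling of Assumption 1. Hence $F$ satisfies Assumption 1 with a constant $A_0(p,q)$, which completes a) and b).

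**Step 6: the class $\alpha(F)\le\alpha$.** Take $q=2$ and choose $p\in(1,2)$ so that $\theta=\frac{2-p}{4(p-1)}=\alpha/17$. Define
$$W(t)=\tfrac12t^2,\qquad\bar\psi''(t)=\max\Big\{\tfrac14,\ \big(N^2+\tfrac14\big)\max\{1,N|t|\}^{p-2}\Big\},\qquad\psi''=\bar\psi''-\tfrac14 .$$
The function $\psi''$ vanishes beyond $b=(4N^2+1)^{1/(2-p)}/N$. Thus $|\psi'|\le b/(4(p-1))\lesssim N^{p/(2-p)}=G$, and (11) holds.

Up to an affine function,
$$F_\gamma(x)=\Big[\tfrac12\|x\|^2-\tfrac\gamma8\sum_jl_j(x)^2\Big]+\gamma\sum_j\bar\psi(l_j(x)).$$
The bracket is a convex quadratic, because $\sum_j\eta_j^2\le4\|h\|^2$. Lemma 1 and Proposition 1a then give $\alpha(F_\gamma)\le16\theta$.

Apply (12) to both orders of a pair of points, with the same value of $\gamma$. Since $B_x^{F_\gamma}(h)\ge\frac12\|h\|^2$, we obtain
$$1+\alpha(F)\le(1+16\theta)\,\frac{1+2\delta_R}{1-2\delta_R}.$$
For large enough $R$, the right side is at most $1+17\theta=1+\alpha$. This proves c). ∎
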